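# Optimal Batch Selection for High Dimensional First Order Algorithms on Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a first order algorithm can learn when it may inspect every residual before choosing each mini-batch. The setting is linear regression with $n$ Gaussian samples of known covariance, dimension proportional to $n$, and Gaussian signal and noise. The algorithm is arbitrary, except that it reaches the data matrix through $o(n)$ matrix–vector products. It is charged only for the samples that enter its gradients.

For each fixed sequence of batch fractions we find the smallest population risk attainable as $n\to\infty$. It is given by a recursion for one scalar random variable, and an explicit greedy method attains it at all steps simultaneously. We also find the least number of epochs needed for a target risk when batch sizes are adaptive. Compared with the same method run in cyclic order, optimal selection saves a factor asymptotic to $2\log(1/I)$ when the cyclic order needs $I\to0$ epochs. In the limit of high accuracy it saves a factor of at most $3$, and this constant is sharp.

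## 1. Main

A mini-batch method for a finite sum

$$\min_{\boldsymbol x\in\mathbb R^d}\Big\{f(\boldsymbol x)=\sum_{i=1}^n f_i(\boldsymbol x)\Big\}\tag{1}$$

makes two decisions at every step: which summands to differentiate, and what to do with the result.

For high-dimensional least squares, the effect of the second decision can be computed. With uniformly random batches of size $\zeta n$, the risk of heavy-ball momentum follows a Volterra equation [18]. The paper [1], our starting point, obtains such an equation for every linear combination of past mini-batch gradients, and proposes it as a tool for optimizing batch sizes and hyperparameters. Exact descriptions also exist for other orders fixed in advance, for SGD [11] and for approximate message passing (AMP) [7, 22].

The first decision is less well understood. Many methods evaluate residuals first and then update on the samples that look most useful [10, 16, 17]. Recent analyses compute the one-step gain of such a rule [14], or numerically optimize parametric selection policies for online SGD [9]. These works fix the optimizer. Results that cover whole classes of optimizers, such as the optimality of Bayes AMP [8, 21] and the query lower bounds of [6], count full matrix–vector products and so do not see the batch.

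This article optimizes both decisions together for Gaussian data, over any fixed number of passes. The proof reduces an arbitrary algorithm to the problem of tracking a Brownian motion with a limited number of updates. The algorithm's own progress sets the clock of that Brownian motion.

**Notation.** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $\Pi_U^\perp=\mathbf I-\Pi_U$. The symbols $N,N_1,N_2,\dots$ denote independent standard normal variables.

### 1.1. Formal Setup and Assumptions

The finite sum of interest is

$$f(\boldsymbol x)=\tfrac12\|\boldsymbol{Ax}-\boldsymbol b\|^2+\tfrac\delta2\|\boldsymbol x\|^2,\qquad \delta>0\text{ fixed}.\tag{2}$$

We use a Gaussian version of the sample covariance and generative models of [1].

**Assumption 1 (Gaussian data).** *We have $\boldsymbol A=\boldsymbol Z\boldsymbol\Sigma^{1/2}$ and $\boldsymbol b=\boldsymbol{A\beta}+\boldsymbol\eta$. Here $\boldsymbol Z\in\mathbb R^{n\times d}$ has i.i.d. standard normal entries, $\boldsymbol\beta\sim\mathcal N(0,\mathbf I_d/n)$, $\boldsymbol\eta\sim\mathcal N(0,\delta\mathbf I_n/n)$, and the three are independent.*

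**Assumption 2 (Spectrum).** *For a constant $L$ we have $d\le Ln$, $\boldsymbol\Sigma\succ0$, $\operatorname{tr}\boldsymbol\Sigma=1$ and $\|\boldsymbol\Sigma\|\le L/n$. The probability measure giving mass $\ell_k/n$ to each eigenvalue $\ell_k$ of $n\boldsymbol\Sigma$ converges weakly to a limit $\mu$.*

We measure performance by the excess population risk

$$\mathcal R(\boldsymbol x)=n(\boldsymbol x-\boldsymbol\beta)^T\boldsymbol\Sigma(\boldsymbol x-\boldsymbol\beta),$$

normalized so that $\mathbb E\mathcal R(\boldsymbol 0)=1$. The spectrum enters through

$$m(s)=\int\frac{\mu(d\ell)}{1+\ell s},\qquad F(s)=\frac1{\delta+m(s)}.\tag{3}$$

By Lemma 7, $F$ has a unique fixed point $s_\infty$, and $\varrho=F'(s_\infty)$ lies in $(0,1)$. The number $m_\infty=m(s_\infty)$ is the familiar expression for the limiting risk of optimally tuned ridge regression [12], which here is the minimizer of (2).

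**Definition 1 (First order algorithm).** A *first order algorithm* knows $\boldsymbol b$, $\boldsymbol\Sigma$ and $\delta$, and may use private randomness. It makes at most $T$ queries of two kinds, in any order:

- a *forward query* $\boldsymbol x\mapsto\boldsymbol{Ax}$, which is free;
- a *backward query* $\boldsymbol q\mapsto\boldsymbol A^T\boldsymbol q$, which costs $|\operatorname{supp}\boldsymbol q|/n$ epochs.

Each query, and the output $\hat{\boldsymbol x}$, is an arbitrary measurable function of everything seen so far. The algorithm *has schedule* $(\zeta_1,\dots,\zeta_t)$ if it makes at most $t$ backward queries and the $j$-th costs at most $\zeta_j$.

The support of $\boldsymbol q$ is the batch. A mini-batch gradient of (2) takes one query of each kind, so the methods of [1] are included. So are adaptive step sizes, variance reduction, and all rules that select batches from current or past residuals.

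**The optimal curve.** Fix $\zeta_1,\zeta_2,\ldots\in(0,1]$. Starting from $S_0=\tau_0=0$ and $X_0=0$, define

$$\begin{aligned}
\tau_t&=F(S_{t-1}), & X_t^-&=X_{t-1}+\sqrt{\tau_t-\tau_{t-1}}\,N_t,\\
X_t&=X_t^-\,\mathbf 1\{|X_t^-|\le a_t\}, & S_t&=\tau_t-\mathbb EX_t^2,
\end{aligned}\tag{4}$$

where $a_t\ge0$ is determined by $\Pr(|X_t^-|>a_t)=\zeta_t$. Set

$$\Omega(t)=m(S_t).$$

We have $S_t-S_{t-1}=\mathbb E[(X_t^-)^2;\,|X_t^-|>a_t]$. By induction, $S_t$ and $\tau_t$ increase strictly, $X_t^-$ has a positive density, and $S_t\le\tau_t<s_\infty$.

It is convenient to whiten. Put $\boldsymbol G=\boldsymbol A(n\boldsymbol\Sigma)^{-1/2}$ and $\boldsymbol\theta=(n\boldsymbol\Sigma)^{1/2}\boldsymbol\beta$. Then $\boldsymbol G$ has i.i.d. $\mathcal N(0,1/n)$ entries, $\boldsymbol\theta\sim\mathcal N(0,\boldsymbol\Sigma)$, and $\boldsymbol b=\boldsymbol{G\theta}+\boldsymbol\eta$. The risk becomes squared distance to $\boldsymbol\theta$.

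**Definition 2 (Greedy method).** Let $\boldsymbol\theta_0=\boldsymbol 0$ and $\boldsymbol K_t=((n\boldsymbol\Sigma)^{-1}+S_t\mathbf I)^{-1}$. At step $t$, with $V=\operatorname{span}(\boldsymbol q_1,\dots,\boldsymbol q_{t-1})$ and $U=\operatorname{span}(\boldsymbol\theta_1,\dots,\boldsymbol\theta_{t-1})$, compute

$$\boldsymbol w_t=\Pi_V^\perp(\boldsymbol b-\boldsymbol G\boldsymbol\theta_{t-1}),\qquad \boldsymbol q_t=\boldsymbol P_t\boldsymbol w_t,\qquad \boldsymbol\theta_t=\boldsymbol\theta_{t-1}+\tau_t\boldsymbol K_t\Pi_U^\perp\boldsymbol G^T\boldsymbol q_t.\tag{5}$$

Here $\boldsymbol P_t$ keeps the $\lfloor\zeta_tn\rfloor$ entries of $\boldsymbol w_t$ of largest absolute value and sets the others to zero. The iterate is $\boldsymbol x_t=(n\boldsymbol\Sigma)^{-1/2}\boldsymbol\theta_t$.

This is a sparse relative of Golub–Kahan bidiagonalization [15]. For isotropic data, $\boldsymbol K_t$ is a scalar step size.

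### 1.2. Main Theorem and Applications

**Theorem 3 (Optimal Learning Curve).** *Suppose Assumptions 1 and 2 hold. Fix $t$ and $\zeta_1,\dots,\zeta_t\in(0,1]$, and let $n\to\infty$.*

*(a) Every first order algorithm with $T=o(n)$ queries and schedule $(\zeta_1,\dots,\zeta_t)$ satisfies*

$$\Pr\big(\mathcal R(\hat{\boldsymbol x})<\Omega(t)-\varepsilon\big)\to0\qquad\text{for all }\varepsilon>0.$$

*(b) The greedy method satisfies $\mathcal R(\boldsymbol x_t)\to\Omega(t)$ in probability.*

We next let the algorithm choose its batch sizes as it runs, and let the number of batches grow with $n$. For a target risk $R\in(m_\infty,1)$ define

$$\mathcal E(R)=\inf\{\zeta_1+\dots+\zeta_t:\ t\ge1,\ \Omega(t)<R\}.\tag{6}$$

This is finite, since full batches give $S_t=F(S_{t-1})\uparrow s_\infty$.

**Theorem 4 (Optimal Number of Epochs).** *Suppose Assumptions 1 and 2 hold, and let $R\in(m_\infty,1)$.*

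*(a) If $E<\mathcal E(R)$, every first order algorithm with $T=o(n)$ queries and total cost at most $E$ satisfies $\Pr(\mathcal R(\hat{\boldsymbol x})<R-\varepsilon)\to0$ for all $\varepsilon>0$.*

*(b) For a constant batch fraction $\zeta$, let $t_\zeta$ be the first $t$ with $\Omega(t)<R$. Then $\zeta t_\zeta\to\mathcal E(R)$ as $\zeta\to0$.*

**Interpretation of Main Theorem.** Each sample has an ideal weight in the gradient. As the estimate improves, that weight moves like a Brownian motion with clock $\tau_t$. The variable $X_t$ is the part of the weight that has not yet entered any gradient, and $S_t$ is the signal-to-noise ratio collected so far.

The orthogonalized residual $\boldsymbol w_t$ measures the unused part. Thus the optimal batch consists of the samples whose weight has changed most since their last use. The greedy method does not depend on the horizon, so no algorithm gains later by sacrificing progress now. When all $\zeta_t=1$, (4) reduces to the state evolution of Bayes AMP [8, 21].

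Several ingredients have precedents:

- Updating whatever has changed most is the idea of residual belief propagation [13].
- Threshold rules for tracking a Gaussian process, and their threefold advantage over periodic sampling for Brownian motion, come from remote estimation [2, 19, 23].
- Gaussian conditioning on past queries is the method of [3, 4], and Brownian limits of message passing appear in [20].

What we add is that every algorithm in Definition 1 is subject to the tracking problem, and that (5) realizes its solution.

As a baseline for the applications we use the *cyclic method*. It is (5) with $\boldsymbol P_t$ rotating through $J$ fixed blocks of nearly equal size, with $\tau_t=F(S_{t-1})$, and with

$$S_t=\frac1J\sum_{k=1}^{\min(t,J)}F(S_{t-k}).\tag{7}$$

It is a regression counterpart of round-robin AMP [22]. We show in Section 2.3 that its risk converges to $m(S_t)$.

#### 1.2.1. SMALL BUDGETS

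During the first epoch, (7) is an Euler scheme for $s'=F(s)$. So as $J\to\infty$ the cyclic method reaches risk $R$ after

$$I(R)=\int_0^{m^{-1}(R)}(\delta+m(s))\,ds$$

epochs, provided $I(R)<1$.

**Theorem 5.** *Fix $\delta>0$. As $I(R)\to0$, uniformly over the spectra $\mu$ allowed by Assumption 2 (with any $L$) and over $R\in(m_\infty,1)$,*

$$\mathcal E(R)=(1+o(1))\,\frac{I(R)}{2\log(1/I(R))}.$$

For example, take $\boldsymbol\Sigma=\mathbf I/d$, fix $R\in(0,1)$, and let $n/d\to\infty$ after $n\to\infty$. The optimal number of samples entering gradients, counted with repetition, is asymptotic to

$$d\cdot\frac{\log(1/R)+\delta(1/R-1)}{2\log(n/d)}.$$

This is a vanishing fraction of the number of parameters.

#### 1.2.2. HIGH ACCURACY

Define

$$\Theta(x)=2\int_0^x\!\!\int_0^y e^{(w^2-y^2)/2}\,dw\,dy.$$

Let $a>0$ be the unique solution of $\Theta(a)=\varrho a^2$, and put $\Gamma=\Theta(a)$. Let $\Gamma_{\rm cyc}>0$ solve $\varrho\,(e^{\Gamma_{\rm cyc}}-1)=\Gamma_{\rm cyc}$.

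**Theorem 6.** *Suppose Assumptions 1 and 2 hold.*

*(a) Fix $E\ge0$ and $\varepsilon>0$. For every first order algorithm with $T=o(n)$ queries and total cost at most $E$, with probability tending to one,*

$$\mathcal R(\hat{\boldsymbol x})\ge m_\infty+\frac{\delta(1-m_\infty)}{1+\delta}\,e^{-\Gamma(E+1)}-\varepsilon.$$

*(b) For each $\Gamma'<\Gamma$ and each sufficiently small constant batch fraction $\zeta$, we have $\Omega(t)-m_\infty=O(e^{-\Gamma'\zeta t})$. Moreover $\mathcal E(m_\infty+\varepsilon)\sim\Gamma^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*(c) The exponential rate per epoch of (7) tends to $\Gamma_{\rm cyc}$ as $J\to\infty$. We have $\Gamma\le3\Gamma_{\rm cyc}$ for every $\varrho$, and $\Gamma/\Gamma_{\rm cyc}\to3$ as $\varrho\to1$.*

The limit $\varrho\to1$ is the ill-conditioned one. It occurs, for instance, for isotropic data with $d=n$ and $\delta\to0$.

**Scope.** The lower bounds remain true if forward queries are also charged, but the greedy method uses a full forward pass at each step, so its optimality depends on these being free. The condition $T=o(n)$ allows any fixed number of epochs with batches whose size tends to infinity. It excludes reading a constant fraction of the rows one at a time. We do not treat non-Gaussian data or $\delta=0$.

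## 2. Appendix

### 2.1. Deferred Definitions and Scalar Lemmas

Let $m_n(s)=\operatorname{tr}(\boldsymbol\Sigma^{-1}+ns\mathbf I)^{-1}$.

**Lemma 7.** *We have $m_n\to m$ uniformly on $[0,\infty)$. The function $F$ is concave with $F'>0$, and $F(\lambda s)\le\lambda F(s)$ for $\lambda\ge1$. It has a unique fixed point $s_\infty$, with $F(s)>s$ for $s<s_\infty$ and $0<\varrho<1$.*

**Proof.** The $m_n$ are decreasing, converge pointwise to the continuous function $m$, and satisfy $m_n(s)\le L/s$. This gives uniform convergence. It also shows that $\mu$ is not concentrated at $0$, so $m'<0$.

Cauchy–Schwarz gives $2(m')^2\le mm''$, hence $F''\le0$. Finally,

$$\frac{s}{F(s)}=\delta s+\int\frac{s}{1+\ell s}\,\mu(d\ell)$$

increases from $0$ to $\infty$ with positive derivative. At $s_\infty$ that derivative equals $(1-\varrho)/s_\infty$. The remaining claims follow. ∎

**Definition 8 (Tracker).** Let $W$ be a standard real Brownian motion, in a filtration that may contain independent randomness. Fix times $0=\sigma_0<\sigma_1\le\dots\le\sigma_k$ and fractions $z_1,\dots,z_k\in[0,1]$. A *tracker* is a square-integrable sequence $Y_0=0,Y_1,\dots,Y_k$ such that $Y_l$ is measurable at time $\sigma_l$ and $\Pr(Y_l\ne Y_{l-1})\le z_l$. Its *gain* is

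$$c_l=\sigma_l-\mathbb E(W(\sigma_l)-Y_l)^2.$$

It is *self-sustaining* if $c_l\ge0$ and $\sigma_{l+1}\le F(c_l)$ for $0\le l<k$.

The *greedy tracker* sets $Y_l=W(\sigma_l)$ on an event of probability $z_l$ on which $|W(\sigma_l)-Y_{l-1}|$ is largest, with ties broken at random. Otherwise it keeps $Y_l=Y_{l-1}$. We write $X_l^-$ and $X_l$ for its errors before and after this update, and $C_l(\sigma,z)$ for its gain.

With this notation, (4) says $S_t=C_t(\tau,\zeta)$. For $a\ge0$,

$$\Pr(|X_l|\le a)=\min\{1,\ \Pr(|X_l^-|\le a)+z_l\}.\tag{8}$$

Write $X\preceq X'$ if $|X|$ is stochastically smaller than $|X'|$.

**Lemma 9 (Comparison).**

*(i) Suppose $X_{l-1}\preceq X'$, and $X''$ differs from $X'+\sqrt{\sigma_l-\sigma_{l-1}}\,N$ with probability at most $z_l$, where $N$ is independent of $X'$. Then $X_l\preceq X''$. In particular, every tracker has $c_l\le C_l(\sigma,z)$, and $X_l\preceq W(\sigma_l)$.*

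*(ii) $C_l$ is nondecreasing in the times and in the fractions, and $C_l(\lambda\sigma,z)=\lambda C_l(\sigma,z)$.*

*(iii) A self-sustaining tracker with fractions $z_l\le\zeta_l$ has $c_l\le S_l$ for all $l\le k$.*

**Proof.** (i) The function $x\mapsto\Pr(|x+vN|\le a)$ is nonincreasing in $|x|$. So adding an independent centered Gaussian preserves $\preceq$. A change on an event of probability $z_l$ raises any probability by at most $z_l$. Now apply (8). The last two claims follow by induction, the second using the tracker $Y\equiv0$.

(ii) A tracker remains a tracker when times or fractions are increased, and its gain $2\mathbb E[W(\sigma_l)Y_l]-\mathbb EY_l^2$ does not change. Apply (i). Homogeneity is Brownian scaling.

(iii) If $c_j\le S_j$ for $j\le l$, then $\sigma_{j+1}\le F(S_j)=\tau_{j+1}$ for $j\le l$. By (i) and (ii), $c_{l+1}\le C_{l+1}(\tau,\zeta)=S_{l+1}$. ∎

### 2.2. The Reference Model

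We work in whitened coordinates. Let $U\subset\mathbb R^d$ and $V\subset\mathbb R^n$ be the spans of the forward and backward queries made so far. A query inside the current span reveals nothing new. Any other query is equivalent to a unit vector $\boldsymbol u\perp U$ or $\boldsymbol v\perp V$, and the new information in its answer is

$$\boldsymbol g=\Pi_V^\perp\boldsymbol{Gu}\qquad\text{or}\qquad\boldsymbol h=\Pi_U^\perp\boldsymbol G^T\boldsymbol v.$$

The *transcript* consists of $\boldsymbol b$, the private randomness, and these vectors. The full answers are recovered by using $\sum\boldsymbol g\boldsymbol u^T+\sum\boldsymbol v\boldsymbol h^T$ in place of $\boldsymbol G$.

Let $\mathbb P$ be the joint law of $\boldsymbol\theta$ and the transcript. We compare it with a second way of answering the same algorithm.

**Definition 10 (Reference model $\mathbb Q$).** Take independent $\boldsymbol\theta\sim\mathcal N(0,\boldsymbol\Sigma)$, vectors $\boldsymbol\xi_j\sim\mathcal N(0,\mathbf I_d/n)$, and a Brownian motion $\boldsymbol W$ in $\mathbb R^n$ with covariance $\mathbf I_n/n$ per unit time. Define the *clock* $\phi$ and the residual $\boldsymbol r$ by

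$$\frac1\phi=1+\delta-\|\Pi_U\boldsymbol\theta\|^2,\qquad \boldsymbol r=\frac1\phi\,\Pi_V^\perp\boldsymbol W(\phi).\tag{9}$$

The labels $\boldsymbol b$ are the initial value of $\boldsymbol r$. Queries are answered as follows.

- For a forward direction $\boldsymbol u$, let $p=\langle\boldsymbol u,\boldsymbol\theta\rangle$, and let $\phi',\boldsymbol r'$ be the values of (9) after $\boldsymbol u$ is added to $U$. The answer is $\boldsymbol g=(\boldsymbol r-\boldsymbol r')/p$. If $1/\phi'<\delta/2$, the run halts instead, with output $\boldsymbol 0$. On the null event $p=0$, draw $\boldsymbol g\sim\mathcal N(0,\Pi_V^\perp/n)$ afresh.
- For the $j$-th backward direction $\boldsymbol v$, let $\alpha=\langle\boldsymbol v,\boldsymbol W(\phi)\rangle$. The answer is $\boldsymbol h=\Pi_U^\perp(\alpha\boldsymbol\theta+\boldsymbol\xi_j)$.

We write $\mathcal S$ for the running sum of the $\alpha^2$, and $\mathcal S_{\rm end}$ for its final value.

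The clock is nondecreasing and at most $2/\delta$. Let $\mathcal F_\sigma$ be generated by $\boldsymbol W$ up to time $\sigma$ together with all the other sources of randomness. The successive clock values are stopping times, and everything done while $\phi\le\sigma$ is $\mathcal F_\sigma$-measurable.

A forward query replaces $\boldsymbol r$ by $\boldsymbol r-p\boldsymbol g$, and a backward query projects it. Hence at all times

$$\boldsymbol r=\Pi_V^\perp(\boldsymbol b-\boldsymbol G\Pi_U\boldsymbol\theta).\tag{10}$$

We say that an event holds *with exponentially high probability* (w.e.p.) if its complement has $\mathbb Q$-probability at most $e^{-cn}$ for some $c>0$ and all large $n$. The next three propositions are proved in Section 2.5.

**Proposition 2.1 (Change of measure).** *There is $C_0=C_0(\delta)$ with the following property. If the events $\mathcal A_n$ are determined by $\boldsymbol\theta$ and the transcript, and $C_0^T\,\mathbb Q(\mathcal A_n)\to0$, then $\mathbb P(\mathcal A_n)\to0$.*

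**Proposition 2.2 (Signal controls risk and clock).** *Let $T=o(n)$ and $\varepsilon>0$. W.e.p. the run does not halt, $\phi\le F(\mathcal S)+\varepsilon$ at every stage, and $\mathcal R(\hat{\boldsymbol x})\ge m(\mathcal S_{\rm end})-\varepsilon$.*

**Proposition 2.3 (Tracking controls signal).** *Let $T=o(n)$ and $\varepsilon>0$. Fix $0<\sigma_1\le\dots\le\sigma_k$ and $M_1\le\dots\le M_k\le\infty$. Let $\mathcal Q_l$ be the set of backward queries that are among the first $M_l$ and are made while $\phi\le\sigma_l$, with $\mathcal Q_0=\emptyset$. Let $\mathcal S_l$ be the sum of $\alpha^2$ over $\mathcal Q_l$. Let $z_l$ be the fraction of samples lying in the support of some query in $\mathcal Q_l\setminus\mathcal Q_{l-1}$. Then w.e.p.*

$$\mathcal S_l\le C_l(\sigma,z)+\varepsilon\qquad\text{for all }l\le k.$$

Supports here refer to the queries as submitted, before orthogonalization. The fractions $z_l$ are random.

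### 2.3. Proofs of the Main Theorems

By Proposition 2.1, it suffices to prove the lower bounds w.e.p. under $\mathbb Q$.

**Proof of Theorem 3(a).** Put $\sigma_l=(1+l\varepsilon)\tau_l$ and $M_l=l$. Work on the events of Propositions 2.2 and 2.3 with a tolerance $\varepsilon'$ much smaller than $\varepsilon$. We claim that the $l$-th backward query, if made, is made while $\phi\le\sigma_l$.

Suppose this holds for the first $l\ge0$ queries. Then $z_j\le\zeta_j$ for $j\le l$, so Lemma 9(ii) gives

$$\mathcal S_l\le(1+l\varepsilon)S_l+\varepsilon'.$$

Until the next backward query, Lemma 7 then gives

$$\phi\le F\big((1+l\varepsilon)S_l+\varepsilon'\big)+\varepsilon'\le(1+l\varepsilon)\tau_{l+1}+(1+F'(0))\varepsilon'\le\sigma_{l+1}.$$

This proves the claim. Therefore $\mathcal R(\hat{\boldsymbol x})\ge m((1+t\varepsilon)S_t+\varepsilon')-\varepsilon'$, and $\varepsilon$ is arbitrary. ∎

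**Proof of Theorem 3(b).** Here $T\le2t$ is fixed, so by Proposition 2.1 it suffices to prove convergence in probability under $\mathbb Q$. Write $\approx$ when the norm of the difference tends to $0$ in probability. We first describe the limiting vectors.

*Sample side.* Let $D_j=Y_j-Y_{j-1}$ be the increments of the greedy tracker for $(\tau,\zeta)$, and put $\omega_j=\sqrt{S_j-S_{j-1}}>0$. On $\{D_i\ne0\}$ we have $X_i=0$, and the later errors and increments are odd functions of the later increments of $W$. Thus, for $i<j$,

$$\mathbb E[D_iD_j]=\mathbb E[D_iX_j^-]=0,\qquad \mathbb E[D_jX_j^-]=\mathbb ED_j^2=\omega_j^2.\tag{11}$$

Run this tracker on each coordinate of $\sqrt n\,\boldsymbol W$. Collect the copies of $D_j/\sqrt n$ in a vector $\boldsymbol d_j$, and those of $X_j^-/\sqrt n$ in a vector $\boldsymbol e_j$. By the law of large numbers, their inner products converge to the values in (11). Also

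$$\boldsymbol W(\tau_j)=\boldsymbol e_j+\sum_{i<j}\boldsymbol d_i.$$

*Parameter side.* Let

$$\bar{\boldsymbol\theta}_j=\boldsymbol K_j\Big(S_j\boldsymbol\theta+\sum_{i\le j}\omega_i\boldsymbol\xi_i\Big).$$

This is the posterior mean of $\boldsymbol\theta$ given $(\omega_i\boldsymbol\theta+\boldsymbol\xi_i)_{i\le j}$. In the eigenbasis of $\boldsymbol\Sigma$ the coordinates are independent, so inner products among $\boldsymbol\theta$ and the $\bar{\boldsymbol\theta}_j$ have variance at most $2\operatorname{tr}\boldsymbol\Sigma^2\le2L/n$. Hence $\|\boldsymbol\theta\|^2\to1$ and

$$\langle\bar{\boldsymbol\theta}_i,\bar{\boldsymbol\theta}_j\rangle\to1-m(S_i),\qquad\langle\bar{\boldsymbol\theta}_i,\boldsymbol\theta\rangle\to1-m(S_i)\qquad(i\le j).\tag{12}$$

The limiting Gram matrix of $\bar{\boldsymbol\theta}_1,\dots,\bar{\boldsymbol\theta}_j$ is nonsingular, because $m(S_i)$ decreases strictly from $m(S_0)=1$.

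*Induction.* We show that $\tau_j\boldsymbol q_j\approx\boldsymbol d_j$ and $\boldsymbol\theta_j\approx\bar{\boldsymbol\theta}_j$. Assume this for $j<t$. All answers $\boldsymbol g,\boldsymbol h$ have norms bounded in probability. For $\boldsymbol h$ this uses $d\le Ln$, and for $\boldsymbol g$ it follows from the conditional law (15) below.

After the forward query at $\boldsymbol\theta_{t-1}$, (12) gives $\Pi_U\boldsymbol\theta\approx\boldsymbol\theta_{t-1}$ and $\phi\to F(S_{t-1})=\tau_t$. Doob's inequality then gives $\boldsymbol W(\phi)\approx\boldsymbol W(\tau_t)$. By (9), (10) and (11),

$$\tau_t\boldsymbol w_t\approx\Pi_V^\perp\boldsymbol W(\tau_t)\approx\boldsymbol e_t.$$

So the empirical law of the entries of $\sqrt n\,\tau_t\boldsymbol w_t$ converges to that of $X_t^-$, which has a positive density. The selection threshold therefore tends to $a_t$, and the batch differs from the support of $\boldsymbol d_t$ in $o(n)$ places. By uniform integrability, any $o(n)$ coordinates of $\boldsymbol e_t$ have vanishing total norm. Hence $\tau_t\boldsymbol q_t\approx\boldsymbol d_t$.

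By (11), the new backward direction satisfies $\boldsymbol v\approx\boldsymbol d_t/\omega_t$, and $\alpha\to\omega_t$. Since $\boldsymbol\xi_t$ is independent of $U$, we have $\Pi_U\boldsymbol\xi_t\approx\boldsymbol 0$. Thus

$$\tau_t\Pi_U^\perp\boldsymbol G^T\boldsymbol q_t\approx\omega_t\boldsymbol h\approx\omega_t^2(\boldsymbol\theta-\bar{\boldsymbol\theta}_{t-1})+\omega_t\boldsymbol\xi_t.$$

Using $\boldsymbol K_t^{-1}=\boldsymbol K_{t-1}^{-1}+\omega_t^2\mathbf I$ and $\|\boldsymbol K_t\|\le L$ in (5), we get $\boldsymbol\theta_t\approx\bar{\boldsymbol\theta}_t$. Finally, (12) gives $\|\boldsymbol\theta_t-\boldsymbol\theta\|^2\to m(S_t)$. ∎

The same proof applies to the cyclic method. Give the tracker a uniform label in $\{1,\dots,J\}$ and set $Y_t=W(\tau_t)$ whenever its label comes up. Its gain is the mean time of its last update, which is (7), and (11) still holds. The selection step is now immediate.

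**Proof of Theorem 4(a).** Let $\bar s=m^{-1}(R)$ and fix $\bar s<s_1<s_2<s_\infty$. By Proposition 2.2 it is enough to show that $\mathcal S_{\rm end}\le s_1$ w.e.p., since $s_1$ can be taken arbitrarily close to $\bar s$.

Put $\Delta=\min_{[0,s_2]}(F(s)-s)>0$. Choose $\gamma\in(0,1)$ with

$$(1-\gamma)s_1>\bar s,\qquad E+\frac{12\gamma}{\delta\Delta}<\mathcal E(R).$$

Then take $\kappa>0$ sufficiently small. Let $\sigma_l=l\kappa$ for $l\le\lceil2/(\delta\kappa)\rceil$, and let $M_l=\infty$. Work on the events of Propositions 2.2 and 2.3 with tolerance $\kappa$. Note that $\sum_l z_l\le E$.

Suppose $\mathcal S_{\rm end}>s_1$, and let $k$ be the first index with $\mathcal S_k>s_1$. For $l<k$ the clock eventually exceeds $\sigma_l$, and $\mathcal S=\mathcal S_l$ when it first does. Hence

$$\sigma_{l+1}\le F(\mathcal S_l)+2\kappa\le F(s_2).\tag{13}$$

We use the realized values of $z$ to build a schedule that contradicts (6).

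Consider the following tracker. With probability $1-\gamma$ it is the greedy tracker for $(\sigma,z)$. With probability $\gamma$ it sets $Y_l=W(\sigma_l)$ exactly when $l$ is a multiple of $j=\lfloor\Delta/(2\kappa)\rfloor$. Since $j\kappa\ge\Delta/4$ and $\sigma_k\le3/\delta$, its fractions sum to at most $E+12\gamma/(\delta\Delta)$. Its gains are nonnegative and satisfy

$$c_l\ge(1-\gamma)(\mathcal S_l-\kappa)+\gamma(\sigma_{l+1}-\Delta/2)_+.$$

We check that it is self-sustaining. Let $l<k$. If $\sigma_{l+1}\le F(0)$, there is nothing to prove. Otherwise (13) gives $\sigma_{l+1}=F(u)$ for some $u\le s_2$, and concavity gives $u\le\mathcal S_l+2\kappa/F'(s_2)$. Since $\sigma_{l+1}\ge u+\Delta$,

$$c_l\ge u-\kappa\Big(1+\frac2{F'(s_2)}\Big)+\frac{\gamma\Delta}2\ge u$$

for small $\kappa$, as required.

Also $c_k\ge(1-\gamma)(s_1-\kappa)>\bar s$. Replace any zero fractions by sufficiently small positive ones. Lemma 9(iii) now gives a schedule of cost less than $\mathcal E(R)$ with $S_k>\bar s$, a contradiction. ∎

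**Proof of Theorem 4(b).** By definition, $\zeta t_\zeta\ge\mathcal E(R)$. Conversely, take any schedule $(\zeta_1,\dots,\zeta_k)$ with $\Omega(k)<R$. Split the $j$-th update of its greedy tracker into $\lceil\zeta_j/\zeta\rceil$ updates of probability at most $\zeta$, all at time $\tau_j$. The gain does not decrease along these updates, so the new tracker is self-sustaining. Lemma 9(iii) gives $\zeta t_\zeta\le\sum_j\zeta_j+k\zeta$. Let $\zeta\to0$ and take the infimum over schedules. ∎

### 2.4. Proofs of the Applications

#### 2.4.1. PROOF OF THEOREM 5

*Upper bound.* For $E\in(0,1)$ let $\lambda(E)$ solve $\Pr(|N|>\lambda)=E$. Then $\lambda(E)^2\sim2\log(1/E)$ as $E\to0$.

Use a constant fraction $\zeta$, and let $t\zeta\le E$. We have $X_t^-=W(\tau_t)$ outside an event of probability at most $(t-1)\zeta$. It follows that $a_t\ge\sqrt{\tau_t}\,\lambda(E)$, and so

$$S_t\ge S_{t-1}+\zeta\lambda(E)^2F(S_{t-1}).$$

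As $F$ is increasing, $S_t$ dominates the Euler scheme for $s'=\lambda(E)^2F(s)$. Letting $\zeta\to0$ shows that $\mathcal E(R)\le E$ whenever $E\lambda(E)^2>I(R)$. For small $I=I(R)$, this holds with $E=(1+\varepsilon)I/(2\log(1/I))$.

*Lower bound.* Take a schedule of cost $E<1$ with $\Omega(t)<R$. Since $m$ is decreasing,

$$I\le\sum_{j\le t}\frac{S_j-S_{j-1}}{\tau_j}.$$

All $\tau_j$ lie in $[1/(1+\delta),1/\delta]$. So the indices split into at most $M=M(\delta,\varepsilon)$ consecutive groups, in each of which $\tau_j$ varies by a factor of at most $1+\varepsilon$.

Consider a group $i<j\le k$ with total fraction $z$, and let $D=W(\tau_k)-Y_i$. By Lemma 9(i) and its proof, $D\preceq W(\tau_k)$. With $\lambda^2=2\log(1/E)$,

$$S_k-S_i=\mathbb ED^2-\mathbb EX_k^2\le\mathbb E[D^2;\,Y_k\ne Y_i]\le\tau_k\big(\lambda^2z+\mathbb E(N^2-\lambda^2)_+\big)\le\tau_k(\lambda^2z+2E).$$

The last step uses $\Pr(|N|>x)\le e^{-x^2/2}$. Summing over groups gives

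$$I\le2(1+\varepsilon)E\big(\log(1/E)+M\big).$$

Inverting this inequality as $I\to0$ gives the lower bound. Neither bound depends on $\mu$ or $R$ except through $I$. ∎

#### 2.4.2. PROOF OF THEOREM 6

Let $\mathcal L=\frac12\partial_x^2+\frac x2\partial_x$. Then $\mathcal L\Theta=1$ and $\mathcal Lx^2=1+x^2$. Moreover

$$\frac{\Theta'(x)}{2x}=\int_0^1e^{-x^2(1-w^2)/2}\,dw$$

decreases strictly from $1$ to $0$ on $(0,\infty)$. So does $\Theta(x)/x^2$, which shows that $a$ is well defined.

*Part (a).* Put $K=2a/\Theta'(a)$. Define $\psi(x)=K\Theta(x)-x^2$ for $|x|\le a$, and $\psi(x)=\psi(a)$ otherwise. This function is even and $C^1$, has bounded piecewise continuous second derivative, and increases strictly on $[0,a]$. Hence

$$0\le\psi\le\psi(a)=\Gamma(K-1/\varrho),\qquad\psi(a)>0.$$

For $|x|<a$ we have $\mathcal L\psi=K-1-x^2$. Since $\psi'(a)=0$ and $\psi''(a-)\le0$, we get $K-1-a^2\le0$. Therefore $\mathcal L\psi\ge K-1-x^2$ for all $|x|\ne a$.

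Take any schedule of length $t$ and cost $E$, with its greedy tracker, and put $\tau_{t+1}=F(S_t)$. For $\tau\in[\tau_j,\tau_{j+1})$ set

$$\ell=-\log(s_\infty-\tau),\qquad Z_\ell=e^{\ell/2}\,(W(\tau)-Y_j).$$

Between updates, $Z$ is a diffusion with generator $\mathcal L$. By concavity of $F$,

$$1+\mathbb EZ_\ell^2=\frac{s_\infty-S_j}{s_\infty-\tau}\le\frac{s_\infty-S_j}{s_\infty-F(S_j)}\le\frac1\varrho.$$

Itô's formula shows that $\mathbb E\psi(Z_\ell)$ grows at rate at least $K-1/\varrho=\psi(a)/\Gamma$ between updates. The $j$-th update lowers it by at most $\zeta_j\psi(a)$, and it stays in $[0,\psi(a)]$. So $\ell$ increases by at most $\Gamma(E+1)$ between $\tau_1$ and $\tau_{t+1}$.

Since $s_\infty-F(s)=s_\infty F(s)(m(s)-m_\infty)$ and $F(0)/F(S_t)\ge\delta/(1+\delta)$, this says

$$\Omega(t)-m_\infty\ge\frac{\delta(1-m_\infty)}{1+\delta}\,e^{-\Gamma(E+1)}.\tag{14}$$

Thus $\mathcal E(R)>E$ whenever $R-m_\infty$ is positive and smaller than the right side of (14). Theorem 4(a) completes the proof.

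*Part (b).* Fix $a'<a''<a$ and $\varrho<\varrho'<\Theta(a'')/a''^2$. For $\kappa>0$ consider the Markov chain on $[-a',a']$ given by

$$Z^-=e^{\kappa/2}Z+\sqrt{e^\kappa-1}\,N,\qquad Z_{\rm next}=Z^-\mathbf 1\{|Z^-|\le a'\}.$$

It jumps to $0$ with probability bounded below, so it has a stationary law. Let $Z$ have this law, and let $\mathcal J=\{|Z^-|>a'\}$. Stationarity and the two identities for $\mathcal L$ give

$$\mathbb E[\Theta(Z^-);\mathcal J]=\kappa,\qquad\mathbb E[(Z^-)^2;\mathcal J]=(e^\kappa-1)(1+\mathbb EZ^2).$$

The first equation shows that $\Pr(\mathcal J)\le\zeta$, where $\zeta=\kappa/\Theta(a')$.

For the second, use $x^2\le\Theta(x)\,a''^2/\Theta(a'')$ on $|x|\le a''$, together with $\mathbb E[(Z^-)^2;|Z^-|>a'']=o(\kappa)$. For all small $\kappa$ this yields

$$1+\mathbb EZ^2\le e^{-\kappa}/\varrho'.$$

We now build a self-sustaining tracker with fractions at most $\zeta$. First follow the full-batch schedule, split as in the proof of Theorem 4(b). Stop at a time $\sigma_*<s_\infty$, as close to $s_\infty$ as we like, at which the tracking error is zero. Then update greedily with fraction $\zeta$ at the times $s_\infty-\rho_j$, where $\rho_j=e^{-j\kappa}(s_\infty-\sigma_*)$.

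By Lemma 9(i), the error after $j\ge0$ of these updates is $\preceq\sqrt{\rho_j}\,Z$. The corresponding gain $c$ therefore satisfies

$$s_\infty-c\le\rho_j(1+\mathbb EZ^2)\le\rho_{j+1}/\varrho'.$$

If $\sigma_*$ is close enough to $s_\infty$, then $s_\infty-F(c)\le\varrho'(s_\infty-c)\le\rho_{j+1}$. So the tracker is self-sustaining, and Lemma 9(iii) gives

$$s_\infty-S_t=O(e^{-\kappa t})=O\big(e^{-\Theta(a')\zeta t}\big).$$

Since $m$ is Lipschitz and $\Theta(a')\uparrow\Gamma$ as $a'\uparrow a$, the first claim follows. Together with (14), it gives the asymptotics of $\mathcal E$.

*Part (c).* The sequence (7) increases to $s_\infty$. For large $t$, the deficit $s_\infty-S_t$ equals $\varrho+o(1)$ times the average of the previous $J$ deficits. Comparison with geometric sequences shows that its rate per epoch is the root $\gamma$ of

$$\frac\varrho J\sum_{k=1}^Je^{\gamma k/J}=1.$$

This root tends to $\Gamma_{\rm cyc}$ as $J\to\infty$.

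Let $\chi(x)=3\log(1+x^2/3)$. Then

$$\mathcal L\chi=\frac{9+6x^2+3x^4}{9+6x^2+x^4}\ge1=\mathcal L\Theta.$$

So $e^{x^2/2}(\chi-\Theta)'$ is nondecreasing. Since $\chi-\Theta$ and its derivative vanish at $0$, we get $\Gamma=\Theta(a)\le\chi(a)$. Equivalently,

$$\frac{e^{\Gamma/3}-1}{\Gamma/3}\le\frac{a^2}\Gamma=\frac1\varrho=\frac{e^{\Gamma_{\rm cyc}}-1}{\Gamma_{\rm cyc}}.$$

Hence $\Gamma\le3\Gamma_{\rm cyc}$. Finally, $\Theta(x)=x^2-x^4/6+O(x^6)$. As $\varrho\to1$, this gives $\Gamma\sim6(1-\varrho)$, while $\Gamma_{\rm cyc}\sim2(1-\varrho)$. ∎

### 2.5. Controlling an Arbitrary Algorithm

#### 2.5.1. PROOF OF PROPOSITION 2.1

Fix $\boldsymbol\theta$ with $|\|\boldsymbol\theta\|^2-1|\le K/\sqrt n$, where $K$ is a constant and $n$ is large. Put $\delta_\theta=\delta+1-\|\boldsymbol\theta\|^2\ge\delta/2$. Let $\mathbb P'_\theta$ be the true model given $\boldsymbol\theta$, but with noise variance $\delta_\theta/n$. The clock (9) satisfies $1/\phi=\delta_\theta+\|\boldsymbol\theta_\perp\|^2$, where $\boldsymbol\theta_\perp=\Pi_U^\perp\boldsymbol\theta$. In particular the reference run does not halt.

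*Transitions under $\mathbb P'_\theta$.* Define $\boldsymbol r$ by (10). The transcript consists of adaptively chosen linear observations of the Gaussian pair $(\boldsymbol G,\boldsymbol\eta)$. Each query is a function of earlier observations, so we may condition as if the queries were fixed.

The observations are equivalent to $\boldsymbol G\Pi_U$, $\Pi_V\boldsymbol G$, $\Pi_V\boldsymbol\eta$ and

$$\boldsymbol r=\boldsymbol G_\perp\boldsymbol\theta_\perp+\Pi_V^\perp\boldsymbol\eta,\qquad\text{where }\boldsymbol G_\perp=\Pi_V^\perp\boldsymbol G\Pi_U^\perp.$$

Only the last is correlated with $\boldsymbol G_\perp$, and it is independent of the first three. In an orthonormal basis of $V^\perp$, the rows of $\boldsymbol G_\perp$ are therefore conditionally independent Gaussians, with means $\phi r_i\boldsymbol\theta_\perp$ and covariance $(\Pi_U^\perp-\phi\boldsymbol\theta_\perp\boldsymbol\theta_\perp^T)/n$. The next answer has conditional law

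$$\boldsymbol g\sim\mathcal N\Big(\phi p\,\boldsymbol r,\ \frac{1-\phi p^2}n\,\Pi_V^\perp\Big)\tag{15}$$

or

$$\boldsymbol h\sim\mathcal N\Big(\langle\boldsymbol v,\phi\boldsymbol r\rangle\boldsymbol\theta_\perp,\ \frac1n\big(\Pi_U^\perp-\phi\boldsymbol\theta_\perp\boldsymbol\theta_\perp^T\big)\Big).\tag{16}$$

*Comparison with $\mathbb Q_\theta$.* Under both laws, $\boldsymbol b\sim\mathcal N(0,(1+\delta)\mathbf I/n)$. From $1/\phi'=1/\phi-p^2$, the forward answer in the reference model is

$$\boldsymbol g=\phi p\,\boldsymbol r-\frac{\Pi_V^\perp(\boldsymbol W(\phi')-\boldsymbol W(\phi))}{p\phi'}.$$

The value $\phi'$ is $\mathcal F_\phi$-measurable, and $(\phi'-\phi)/(p\phi')^2=1-\phi p^2$. By the strong Markov property, this answer has exactly the law (15).

The backward answer in the reference model has the mean in (16) and the larger covariance $\Pi_U^\perp/n$. The density of (16) relative to it is at most

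$$(1-\phi\|\boldsymbol\theta_\perp\|^2)^{-1/2}=(\phi\delta_\theta)^{-1/2}\le C_0,\qquad C_0=\sqrt{2(1+\delta)/\delta}.$$

Multiplying over the queries gives $\mathbb P'_\theta\le C_0^T\mathbb Q_\theta$.

*Restoring the noise level.* The likelihood ratio of the noise under $\mathbb P_\theta$ to the noise under $\mathbb P'_\theta$ has second moment

$$\big(1-(1-\delta/\delta_\theta)^2\big)^{-n/2}\le C_K.$$

Cauchy–Schwarz gives $\mathbb P_\theta(\mathcal A_n)\le(C_KC_0^T\mathbb Q_\theta(\mathcal A_n))^{1/2}$. Since $\operatorname{Var}\|\boldsymbol\theta\|^2\le2L/n$, integrating over $\boldsymbol\theta$ gives

$$\mathbb P(\mathcal A_n)\le\frac{2L}{K^2}+\big(C_KC_0^T\,\mathbb Q(\mathcal A_n)\big)^{1/2}.$$

Let $n\to\infty$ and then $K\to\infty$. ∎

#### 2.5.2. PROOF OF PROPOSITION 2.2

Consider an observer who knows $\boldsymbol W$ and the private randomness, and who sees each $p$ and each $\boldsymbol h$ as it is produced. This observer can reconstruct the transcript, and knows each $\alpha$ before the corresponding answer.

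The data about $\boldsymbol\theta$ are thus exact linear measurements $p$ and Gaussian measurements $\Pi_U^\perp(\alpha\boldsymbol\theta+\boldsymbol\xi_j)$. After any given number of queries, the posterior of $\boldsymbol\theta$ is Gaussian, with $\Pi_U\boldsymbol\theta$ known. Its precision on $U^\perp$ is the restriction of $\boldsymbol\Sigma^{-1}+n\mathcal S\mathbf I$.

The posterior covariance $\boldsymbol C$ is therefore obtained from $(\boldsymbol\Sigma^{-1}+n\mathcal S\mathbf I)^{-1}$ by subtracting a positive semidefinite matrix of rank at most $T$ and norm at most $L/n$. Hence

$$\operatorname{tr}\boldsymbol C\ge m_n(\mathcal S)-TL/n,\qquad\operatorname{tr}\boldsymbol C^2\le L/n.$$

A Gaussian vector $\boldsymbol y$ with covariance $\boldsymbol C$ and any mean satisfies, for $\lambda>0$,

$$\mathbb Ee^{-\lambda\|\boldsymbol y\|^2}\le\det(\mathbf I+2\lambda\boldsymbol C)^{-1/2}\le e^{-\lambda\operatorname{tr}\boldsymbol C+\lambda^2\operatorname{tr}\boldsymbol C^2}.$$

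Consequently $\Pr(\|\boldsymbol y\|^2\le\operatorname{tr}\boldsymbol C-\varepsilon)\le e^{-n\varepsilon^2/(4L)}$.

Apply this to the error of the output, and to $\boldsymbol\theta-\Pi_U\boldsymbol\theta$ at each of the at most $T+1$ stages. With Lemma 7, w.e.p.

$$\mathcal R(\hat{\boldsymbol x})\ge m(\mathcal S_{\rm end})-2\varepsilon,\qquad\|\boldsymbol\theta_\perp\|^2\ge m(\mathcal S)-2\varepsilon\ \text{ at every stage}.$$

Bernstein's inequality gives $\|\boldsymbol\theta\|^2\le1+\varepsilon$ w.e.p. For small $\varepsilon$ the run then does not halt, and

$$1/\phi=1+\delta-\|\boldsymbol\theta\|^2+\|\boldsymbol\theta_\perp\|^2\ge\delta+m(\mathcal S)-3\varepsilon.$$

Rescaling $\varepsilon$ finishes the proof. ∎

#### 2.5.3. PROOF OF PROPOSITION 2.3

Let $V_l$ be the span of $\mathcal Q_l$. It is $\mathcal F_{\sigma_l}$-measurable and has dimension at most $T$. Every vector in $V_l$ agrees with some vector in $V_{l-1}$ outside a set of $z_ln$ coordinates.

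*Step 1: from signal to projection.* The set $\mathcal Q_l$ is an initial segment of the backward queries. Let $\boldsymbol v_j$ be its orthonormal directions, and $\phi_j$ the clock values at which they were queried. Then

$$\langle\boldsymbol v_j,\boldsymbol W(\sigma_l)\rangle=\alpha_j+\nu_j,\qquad\nu_j=\langle\boldsymbol v_j,\boldsymbol W(\sigma_l)-\boldsymbol W(\phi_j)\rangle.$$

We may generate $\boldsymbol W$ as $d\boldsymbol W=\Pi_V^\perp d\boldsymbol W'+\Pi_V\,d\boldsymbol W''$, with $V$ the current span and $\boldsymbol W',\boldsymbol W''$ independent copies of $\boldsymbol W$. The run uses only $\Pi_V^\perp\boldsymbol W=\Pi_V^\perp\boldsymbol W'$, so it is independent of $\boldsymbol W''$.

Given the run, the $\nu_j$ are therefore independent centered Gaussians of variance at most $\sigma_l/n$. As $T=o(n)$, for every $\varepsilon'>0$ we have $\sum_j\nu_j^2\le\varepsilon'^2$ w.e.p. Thus

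$$\sqrt{\mathcal S_l}\le\|\Pi_{V_l}\boldsymbol W(\sigma_l)\|+\varepsilon'.\tag{17}$$

*Step 2: no vector in $V_l$ tracks better than the greedy tracker.* For $a\ge0$ let

$$H_l(a)=\sup_{\boldsymbol y\in V_l}\frac1n\#\{i:\ |\sqrt n\,W_i(\sigma_l)-y_i|\le a\}.$$

We show by induction that w.e.p.

$$H_l(a)\le\Pr(|X_l|\le a)+l\varepsilon'\qquad\text{for all }a\ge0.\tag{18}$$

Here the law of $X_l$ is computed from (8) at the realized values of $z$. For $l=0$ both sides equal $1$.

Condition on $\mathcal F_{\sigma_{l-1}}$. Then $V_{l-1}$ is fixed and the coordinates of $\boldsymbol W(\sigma_l)$ are independent. Each condition $|\sqrt nW_i(\sigma_l)-y_i|\le a$ is a pair of affine inequalities in $(\boldsymbol y,a)\in V_{l-1}\times\mathbb R$. By Sauer's lemma, the $n$ indicators take at most $(en/(T+1))^{2(T+1)}=e^{o(n)}$ joint values as $(\boldsymbol y,a)$ varies.

Symmetrization and the maximal inequality for finitely many Rademacher sums show that the largest deviation of their average from its conditional mean has expectation $o(1)$. By the bounded differences inequality, it is at most $\varepsilon'$ w.e.p. (See [5] for these tools, which need only independence.) Thus, simultaneously for all $\boldsymbol y\in V_{l-1}$ and $a\ge0$,

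$$\frac1n\#\{i:|\sqrt nW_i(\sigma_l)-y_i|\le a\}\le\frac1n\sum_i\pi_a\big(|\sqrt nW_i(\sigma_{l-1})-y_i|\big)+\varepsilon',$$

where $\pi_a(x)=\Pr(|x+\sqrt{\sigma_l-\sigma_{l-1}}\,N|\le a)$.

The function $\pi_a$ takes values in $[0,1]$, and its positive superlevel sets in $[0,\infty)$ are empty or of the form $[0,c]$. Integrating the induction hypothesis over these sets bounds the right side by

$$\mathbb E\,\pi_a(|X_{l-1}|)+l\varepsilon'=\Pr(|X_l^-|\le a)+l\varepsilon'.$$

Passing from $V_{l-1}$ to $V_l$ adds at most $z_l$. Since also $H_l\le1$, (8) gives (18).

*Step 3: conclusion.* For any $K>0$, (18) gives

$$\|\Pi_{V_l}^\perp\boldsymbol W(\sigma_l)\|^2\ge\int_0^K2a\,(1-H_l(a))\,da\ge\mathbb E\min(X_l^2,K^2)-l\varepsilon'K^2.$$

Since $X_l\preceq W(\sigma_l)$, the expectation tends to $\mathbb EX_l^2$ as $K\to\infty$, uniformly in $z$. Also $\|\boldsymbol W(\sigma_l)\|^2\le\sigma_l+\varepsilon'$ w.e.p. Choosing $K$ large and then $\varepsilon'$ small yields

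$$\|\Pi_{V_l}\boldsymbol W(\sigma_l)\|^2\le\sigma_l-\mathbb EX_l^2+\varepsilon/2=C_l(\sigma,z)+\varepsilon/2.$$

Together with (17), this proves the proposition. ∎
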